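# Clairvoyant Bounds for Sequential Exploration: Counterexamples, Sharp Constants, and Tighter Bounds

Claude

*Autonomous unpublished manuscript*

Brown and Smith (2013) bound the value of a sequential exploration problem by telling each cluster of targets the outcomes of all the others. We show that their clairvoyant bound is false as stated, even with three targets, and we determine its correct form for finite discounted models. Suppose the clusters split into $\chi\ge2$ classes, with the clusters of each class independent given all other outcomes. The worst-case ratio of the optimal value to their Lagrangian bound is then exactly $1+(\chi-1)/(1+2\sqrt{\chi-1})$. For their other two bounds we determine the ratio up to a term exponentially small in $\sqrt\chi$. If each cluster also allows at most $k$ plays, the ratio has order $\sqrt{\min\{\chi,k\}}$. These results come from a new bound that is valid under arbitrary dependence. For clusters drilled in a fixed order, with affiliated outcomes and monotone rewards, a version of the new bound is never worse than the tightest of theirs. It can be smaller by a factor approaching the number of clusters.

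*Subject classifications:* dynamic programming; bandit superprocesses; dependent arms; information relaxations.

## 1. Introduction

Suppose we have a plan for drilling a field of dependent targets. How much better could another plan do? The dynamic program is usually too large to solve, so we need an upper bound on its value $V$.

Brown and Smith (2013) group the targets into $N$ clusters and sample a scenario. They give each cluster its conditional distribution given the sampled outcomes of the other clusters, and then treat the clusters as independent. This produces a bandit superprocess. Averaging its value, its Whittle integral, or its best Lagrangian bound over scenarios gives numbers $B_S$, $B_W$, and $B_L$. Their main result (Proposition 5.1 and Corollary 5.2) states that
$$V\le B_S\le B_W\le B_L. \tag{1}$$

The last two inequalities are correct. The first is false, and even $V\le B_L$ can fail by an arbitrarily large factor. An improvement of (1) must therefore begin by correcting it. For models with finitely many outcomes, states, and actions, we do the following.

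- We give a clairvoyant bound that holds under arbitrary dependence and allows a choice of actions within clusters. It contains the Whittle bound for independent clusters as a special case (Proposition 4.1).
- We find the factor missing from (1). In terms of the number $\chi$ of conditionally independent classes, it is asymptotically $\sqrt\chi/2$, and for $B_L$ we find it exactly. In terms of the cluster size $k$, it has order $\sqrt k$ (Theorem 5.1).
- We identify the smallest valid bound that depends continuously on the joint distribution of the clairvoyant value functions and uses nothing else (Proposition 5.3).
- We strengthen (1) to $V\le B_P\le B_S$ for clusters drilled in a fixed order with affiliated outcomes and monotone rewards. Here $B_P$ is an explicit integral. It can be nearly exact when $B_S$ is nearly $NV$ (Theorem 6.1).

### 1.1. Literature Review

We draw on three lines of work. The first concerns independent bandits and superprocesses. The index theorem is due to Gittins and Jones (1974) and the integral to Whittle (1980). Brown and Smith (2013) showed that this integral lies between the value and the Lagrangian bound. We use their results for independent clusters, which our counterexamples do not affect. Later work includes Hadfield-Menell and Russell (2015) and Chawla et al. (2024), who represent value functions by surrogate random variables. The prevailing charges in §6 are Weber's (1992).

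The second concerns information relaxations (Brown et al. 2010). A recent preprint on mine scheduling (arXiv:2612.18433) relates partially clairvoyant relaxations to penalties on start decisions. Our bound also uses the fact that a cluster's start time cannot depend on its own outcome. We know of no earlier counterexample to (1) or correction of it.

The third concerns comparisons between dependent and independent models. Lemma 3.1 adapts the correlation-gap argument of Yan (2011). Chawla et al. (2025) use the correlation gap to obtain a factor $e/(e-1)$ for selection among independent decision processes. Replacing nonnegative variables by independent copies with the same *unconditional* marginals reduces their expected maximum by at most a constant factor (see Kontorovich 2023). Our results show that clairvoyant marginals behave differently. One of our constructions uses standard additive secret sharing.

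### 1.2. Outline

Section 2 gives a small counterexample, and §3 sets out the model. We derive valid bounds in §4 and the sharp constants in §5. Section 6 develops the tighter bound, and §7 concludes.

## 2. The Motivating Example: A Field with Three Targets

Cluster 1 has two targets, drilled in a fixed order, with a common outcome $\omega_1$. Cluster 2 has one target, with outcome $\omega_2$. A wet target (outcome 1) pays 1, and a dry target (outcome 0) pays 0. The pair $(\omega_1,\omega_2)=(1,0)$ has probability $2/5$, and the other three pairs have probability $1/5$ each. The discount factor is any $\delta\in(0,1)$.

Consider the policy that drills the first target of cluster 1, drills the second if the first is wet, and then drills cluster 2. It earns
$$H(\omega_1,\omega_2)=(1+\delta)\omega_1+\delta\omega_2-\delta(1-\delta)\omega_1\omega_2 .$$

The clairvoyant probabilities of a wet outcome are $p_1=(4-\omega_2)/6$ and $p_2=(3-\omega_1)/6$. In every scenario, the per-period Gittins index of cluster 1 starts at
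$$\frac{(1+\delta)p_1}{1+\delta p_1}>\frac12\ge p_2$$
and then moves to 1 or 0. The policy above is therefore optimal in every scenario's bandit problem, and $B_S=B_W=\mathbb E H(p_1,p_2)$.

We have $\mathbb Ep_i=\mathbb E\omega_i$, but $\mathbb E[p_1p_2]=43/180$ and $\mathbb E[\omega_1\omega_2]=36/180$. Hence
$$V-B_S\ \ge\ \tfrac{7}{180}\,\delta(1-\delta)>0 .$$

Resampling the clusters independently preserves their marginals but changes their joint distribution. Here it overstates how often success at cluster 1 delays success at cluster 2.

## 3. The Sequential Exploration Problem

### 3.1. The Basic Model

The outcome $\omega=(\omega_1,\dots,\omega_N)$ has distribution $P$ on a finite product set. Statements about $\omega$ refer to outcomes of positive probability. We write $\omega_{-i}$ and $\omega_{-I}$ for the outcomes outside cluster $i$ and outside a set $I$ of clusters.

Each cluster has finitely many states and actions. In each period, the decision maker (DM) quits or *plays* one cluster with one available action. The reward and the cluster's next state are functions of its state, the action, and its outcome. The other clusters do not move. Policies may depend on all states observed so far, and $V$ is the largest expected reward with discount factor $\delta\in(0,1)$.

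A set $I$ of clusters is a *class* if the outcomes $\omega_i$, $i\in I$, are independent given $\omega_{-I}$. Singletons are classes, so a partition into $N$ classes always exists. Independent clusters form one class. If $P$ is a Markov random field on the clusters, any proper coloring of its graph gives a partition into classes.

### 3.2. The Clairvoyant Superprocesses

Fix a scenario $\omega$, and give the clusters independent outcomes with distributions $P(\cdot\mid\omega_{-i})$. Let $\Phi_I(M)$ be the optimal value when only clusters in $I$ may be played and quitting pays $M\ge0$. Write $\phi_i=\Phi_{\{i\}}$ and $\Phi=\Phi_{\{1,\dots,N\}}$, suppressing the dependence on $\omega$. If $I$ is a class, then $\Phi_I$ depends only on $\omega_{-I}$ and is the true conditional value of playing in $I$.

A policy with expected discounted reward $R$ before its quitting time $\tau$ has value
$$R+(1-q)M,\qquad q=1-\mathbb E\delta^\tau .$$
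If $q=0$, it quits at once and $R=0$.

We use the following facts about independent clusters (Whittle 1980; Brown and Smith 2013, Lemma 4.1 and Propositions 4.2–4.4). The function $\Phi_I$ is the maximum of finitely many such policy values. It is at least $M$, and it equals $M$ for large $M$. Moreover,
$$\Phi_I(M)\ \le\ \hat\Phi_I(M)\equiv M+\int_M^\infty\Big(1-\prod_{i\in I}\phi_i'(m)\Big)dm\ \le\ M+\sum_{i\in I}(\phi_i(M)-M). \tag{2}$$
The first inequality is an equality if no cluster has a choice of action. With
$$L=\min_{y\ge0}\Big\{y+\sum_i(\phi_i(y)-y)\Big\},$$
the quantities in (1) are $B_S=\mathbb E\Phi(0)$, $B_W=\mathbb E\hat\Phi(0)$, and $B_L=\mathbb EL$.

**Lemma 3.1 (Running Policies in Sequence).** *Consider policies for disjoint sets of independent clusters, with parameters $R_c\ge0$ and $q_c>0$, and put $y_c=R_c/q_c$. Suppose $0\le w_c\le q_c$ and $\sum_cw_c\le A$, where $A>0$. Running the policies one after another, in decreasing order of $y_c$, earns at least*
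$$\frac{1-e^{-A}}{A}\sum_cw_cy_c .$$
*Consequently, $\Phi(0)\ge(1-1/e)L$.*

*Proof.* The sequence earns
$$\sum_cy_cq_c\prod_{d\text{ before }c}(1-q_d)=\int_0^\infty\Big(1-\prod_{c:\,y_c>m}(1-q_c)\Big)dm .$$
Put $z=\sum_{c:\,y_c>m}w_c\le A$. The integrand is at least $1-e^{-z}\ge z(1-e^{-A})/A$. Integration gives the first claim.

Let $y$ attain $L$. The first-order conditions give policies for the individual clusters, optimal at $y$, with $\sum_iq_i\le1$ and with equality if $y>0$. (Randomize independently between the policies giving the left and right derivatives if necessary.) Then $R_i\ge q_iy\ge0$ and $L=\sum_iR_i$. Discard the policies with $q_i=0$, and apply the first claim with $w_i=q_i$ and $A=1$. □

## 4. Valid Clairvoyant Bounds

For a bounded countable family $z$ of nonnegative numbers, padded with zeros if it is finite, let
$$\Gamma(z)=\sup\Big\{\sum_{t\ge0}\delta^tz_{\alpha_t}:\ \alpha_0,\alpha_1,\dots\text{ distinct}\Big\}.$$
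For a finite family, this is the discounted sum of the entries in decreasing order.

Fix a partition into classes $I_1,\dots,I_\chi$. Attach a *charge* $g_{ij}(\omega)\ge0$ to the $j$th play of cluster $i$. The charges are uniformly bounded, may depend on the whole outcome, and are not observed. Let $v_c\ge0$ be the optimal value for a DM who knows $\omega_{-I_c}$, plays only in $I_c$, and receives rewards net of charges.

**Proposition 4.1 (Clairvoyant Bound with Charges).** *For every distribution $P$ and every choice of charges,*
$$V\le\mathbb E\big[\Gamma(g)+\Gamma(v_1,\dots,v_\chi)\big]. \tag{3}$$
*In particular, if each $M_c\ge0$ is a function of $\omega_{-I_c}$, then*
$$V\le\mathbb E\Big[\max_cM_c+\sum_c\big(\Phi_{I_c}(M_c)-M_c\big)\Big]. \tag{4}$$

*Proof.* It suffices to consider a deterministic policy. Split each reward into its charge and its net part. Each charge is collected at most once, and at most one is collected per period. The discounted charges therefore total at most $\Gamma(g)$.

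Fix $c$ and condition on $\omega_{-I_c}$. Let $t_0<t_1<\cdots$ be the periods of the plays in $I_c$, with $t_j=\infty$ for a play that is never made. Everything outside $I_c$ can now be simulated. Thus $t_0$ is known, and both $t_j$ and the action taken at that time are determined by the first $j$ plays in $I_c$.

Suppose $t_0<\infty$. The numbers $d_j=\delta^{t_j-t_0-j}$ are nonincreasing, with $d_0=1$. For $\lambda\in[0,1)$, consider the rule that makes the same plays in consecutive periods and quits before the first play with $d_j\le\lambda$. This rule is feasible in the problem defining $v_c$. Integrating its value over $\lambda$ gives
$$\mathbb E\Big[\sum_j\delta^jd_j\,n_j\ \Big|\ \omega_{-I_c}\Big]\le v_c,$$
where $n_j$ is the net reward at time $t_j$.

The class therefore contributes at most $\mathbb E[\delta^{t_0}v_c]$ in net rewards. Different classes have different finite start times, so these contributions total at most $\mathbb E\Gamma(v)$. This proves (3).

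For (4), charge $(1-\delta)M_c$ for every play in $I_c$. Then $\Gamma(g)\le\max_cM_c$. The charges for $\tau$ consecutive plays total $M_c-\delta^\tau M_c$, so $v_c=\Phi_{I_c}(M_c)-M_c$. Finally, $\Gamma(v)\le\sum_cv_c$. □

By (2), we may replace each $\Phi_{I_c}$ in (4) by its Whittle integral, so that only single-cluster problems need to be solved. Three special cases recover parts of (1).

(i) One class and $M_1=0$ give the Whittle bound for independent clusters.

(ii) Singleton classes and a common constant $M$ give the clairvoyant Lagrangian bound with its multiplier fixed *before* the scenario is drawn.

(iii) Singleton classes and zero charges give $V\le\mathbb E\Gamma(\phi_1(0),\dots,\phi_N(0))$. This is at least as tight as (ii) with $M=0$, and it equals $B_S$ when every cluster is a single target.

In their North Sea example, Brown and Smith report that the best multiplier is always zero. Their Lagrangian figures and their single-target clairvoyant Whittle figures are therefore estimates of valid bounds. Their large-cluster gaps of 0.4% and 1.0% rely on (1), whereas the corresponding Lagrangian gaps are 5.4% and 5.2%. We have not recomputed that example and do not claim that (1) fails there.

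## 5. The Sharp Form of the Clairvoyant Bound

### 5.1. The Main Result

For $\chi\ge2$, put
$$s=\sqrt{\chi-1},\qquad \kappa=\frac{s^2}{1+2s}.$$

**Theorem 5.1 (Sharp Clairvoyant Bounds).**

(i) *If the clusters can be partitioned into $\chi\ge2$ classes, then*
$$V\le(1+\kappa)B_L\qquad\text{and}\qquad V\le\Big(1+\kappa+\frac{\kappa}{e^\kappa-1}\Big)B_S .$$

(ii) *If each cluster allows at most $k$ plays, then, for any $N$ and any dependence,*
$$V\le\Big(1+\frac{\sqrt k}2\Big)B_L\le\frac e{e-1}\Big(1+\frac{\sqrt k}2\Big)B_S .$$

(iii) *For each $\chi\ge2$ and $C<1+\kappa$, some problem with $\chi$ clusters has $V>CB_L$. For each $k\ge2$, some problem with $k$ clusters of $k$ targets has $V\ge(\sqrt k-1)B_L/9>0$. Neither example has a choice of action within clusters.*

Since $B_S\le B_W\le B_L$, part (iii) applies to all three quantities. Taking the worst case over all discount factors, the best constant for $B_L$ is exactly $1+\kappa$; for $\chi=2$ it is $4/3$. The best constants for $B_S$ and $B_W$ exceed it by at most $\kappa/(e^\kappa-1)$. With at most $\chi$ classes and $k$ plays per cluster, all three have order $\sqrt{\min\{\chi,k\}}$.

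*Proof of (i).* Write $f_c=\Phi_{I_c}$ and $h=1/(1+2s)$, so that $(\chi-1)h=\kappa$. For a parameter $b\ge\kappa$, define
$$\psi_c=\min_{y\ge0}\{f_c(y)+b(f_c(y)-y)\}\ \ge f_c(0).$$
Let $M_c$ be the largest solution of $f_c(M_c)=\psi_c$. It depends only on $\omega_{-I_c}$, so it may be used in (4). Put $v_c=f_c(M_c)-M_c$.

We first bound $v_c$ when it is positive. Take a policy, with parameters $R_c$ and $q_c$, that is optimal on an interval with left endpoint $M_c$. Maximality of $M_c$ gives $q_c<1$. Since $v_c=R_c-q_cM_c>0$, we also have $q_c>0$ and $y_c\equiv R_c/q_c>M_c$. For every $y\ge0$,
$$f_c(y)-y\ge q_c(y_c-y)^+. \tag{5}$$
Consequently,
$$\psi_c\ge\min_{y\ge0}\{y+(1+b)q_c(y_c-y)^+\}=\min\{(1+b)R_c,\ y_c\}.$$
But $\psi_c=R_c+(1-q_c)M_c<y_c$. Hence $M_c\ge bR_c/(1-q_c)$, and
$$v_c\le y_c\Big(q_c-\frac{bq_c^2}{1-q_c}\Big)\le y_c\min\{q_c,h\}. \tag{6}$$
The last step uses $b\ge\kappa$ and the identity
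$$h-q+\frac{\kappa q^2}{1-q}=\frac{h\,(1-(1+s)q)^2}{1-q}.$$

Fix a scenario, and label the classes so that $M_1$ is largest. Let $J$ be the expression inside the expectation in (4). For every $y\ge0$,
$$J=\psi_1+\sum_{c\ne1}v_c\le(1+b)f_1(y)-by+\sum_{c\ne1}v_c. \tag{7}$$

For the first bound, take $b=\kappa$. By (5) and (6), $v_c\le hy+f_c(y)-y$, and this also holds if $v_c=0$. Thus
$$J\le(1+\kappa)f_1(y)+\sum_{c\ne1}(f_c(y)-y)\le(1+\kappa)\Big(y+\sum_c(f_c(y)-y)\Big).$$
Applying (2) and minimizing over $y$ gives $J\le(1+\kappa)L$.

For the second bound, take $b=\kappa/(1-e^{-\kappa})=\kappa+\kappa/(e^\kappa-1)$. In the scenario's superprocess, apply Lemma 3.1 to the classes $c\ne1$ with $v_c>0$, using $w_c=\min\{q_c,h\}$ and $A=\kappa$. By (6), the resulting policy has a value $y^*$ with $by^*\ge\sum_{c\ne1}v_c$. Then (7) gives $J\le(1+b)f_1(y^*)$.

The DM in this superprocess can earn $f_1(y^*)$ by playing class 1 optimally for retirement value $y^*$ and switching to the policy just constructed instead of retiring. Hence $J\le(1+b)\Phi(0)$. Taking expectations proves both bounds. □

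*Proof of (ii).* Use singleton classes. Put $u=1-\delta$ and $b=\sqrt k/2$, and define
$$M_i=\min_{y\ge0}\Big\{y+\frac b{ku}(\phi_i(y)-y)\Big\}.$$
Let $g_{ij}=uM_i$ for $j\le k$, and let later charges be zero. Then $v_i=\phi_i(M_i)-M_i$.

If $v_i>0$, take a policy optimal at $M_i$. As above, $y_i>M_i\ge\min\{bR_i/(ku),y_i\}$, so $M_i\ge bR_i/(ku)$. Therefore
$$v_i\le y_iq_i\Big(1-\frac{bq_i}{ku}\Big)\le y_i\min\Big\{q_i,\frac{ku}{4b}\Big\}=y_i\min\{q_i,ub\}.$$
By (5), $v_i\le uby+\phi_i(y)-y$ for all $y\ge0$, and this also holds if $v_i=0$.

For any family $z$ and any $x\ge0$, we have $\Gamma(z)\le x+\sum_\alpha(z_\alpha-ux)^+$. Using $x=y$ for $g$ and $x=by$ for $v$ gives
$$\Gamma(g)\le y+ku\sum_i(M_i-y)^+\le y+b\sum_i(\phi_i(y)-y),$$
$$\Gamma(v)\le by+\sum_i(\phi_i(y)-y).$$
Add these inequalities, minimize over $y$, and apply (3). The comparison with $B_S$ follows from Lemma 3.1. □

### 5.2. Matching Examples

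Call $f$ a *curve* if $f(M)=\sum_y\nu_f(y)\max\{y,M\}$ for a finitely supported distribution $\nu_f$ on $[0,\infty)$. Each $\phi_i$ is a curve, with its right derivative as the distribution function of $\nu_{\phi_i}$.

**Lemma 5.2 (Realizing Curves).** *Let $N\ge2$. Suppose random curves $f_1,\dots,f_N$ and nonnegative variables $Y_1,\dots,Y_N$ have a finitely supported joint distribution, and*
$$f_i(M)=\mathbb E[\max\{Y_i,M\}\mid f_i]\quad\text{for all }i\text{ and }M\ge0.$$
*For every $\varepsilon>0$, there is a problem with $N$ clusters and no choice of action whose outcome determines a copy of $(f,Y)$ and for which*
$$\sup_M|\phi_i(M)-f_i(M)|\le\varepsilon\ \text{ for all }i\text{ and }\omega,\qquad V\ge\mathbb E\max_iY_i-\varepsilon .$$

*Proof.* Encode the possible values of $Y=(Y_1,\dots,Y_N)$ and of each $f_i$ in a finite cyclic group. To *share* an element among some clusters, give them uniform group elements conditioned to sum to it. Any proper subset of these shares is uniform, whatever the element.

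Share $Y$ among all clusters, and share each $f_i$ among the clusters other than $i$, using independent randomizations. The shares held outside cluster $i$ determine $f_i$. Given $f_i$, they are independent of $Y$, because every other sharing lacks one share.

The first play of cluster $i$ pays zero and reveals its shares. The next $T$ plays, which are its last, reveal and pay $K\xi_{i1},\dots,K\xi_{iT}$. Given all shares, the signs $\xi_{it}\in\{-1,1\}$ are independent with means $(1-\delta)Y_i/K$. Here $K$ exceeds the largest possible value $\bar y$ of any $Y_i$. The outcome $\omega_i$ consists of the cluster's shares and signs.

In the original problem and in each single-cluster clairvoyant problem, replacing $K\xi_{it}$ by $(1-\delta)Y_i$ leaves every policy's expected reward unchanged. In particular, $\phi_i(M)=f_i(M)=M$ for $M\ge\bar y$.

As $K\to\infty$, the signs become fair and independent of the shares, and the finite support is unchanged. There are finitely many deterministic policies, so optimal values converge. In the limit, the clairvoyant for cluster $i$ initially knows only $f_i$ about $Y$ and learns $Y$ after one play. Thus, uniformly for $M\le\bar y$,
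$$\phi_i(M)\to\max\big\{M,\ \delta[M+(1-\delta^T)(f_i(M)-M)]\big\}.$$
This limit is within $(1-\delta+\delta^T)\bar y$ of $f_i(M)$.

The real DM can play every cluster once and then exhaust one with the largest $Y_i$. Hence $V\ge\delta^N(1-\delta^T)\mathbb E\max_iY_i$. Choose $\delta$ near 1, then $T$ large, and then $K$ large. □

*Proof of Theorem 5.1(iii).* Let $N=\chi$ and $p=1/(1+s)$, and write $f^{\,r}(M)=M+r(1-M)^+$. Consider $N$ cases, with probabilities proportional to $s,1,\dots,1$.

- In case 1, $f_1=f^{\,1}$ and $f_i=f^{\,p}$ for all $i\ge2$.
- In case $j\ge2$, $f_j=f^{\,p}$ and all other curves are $f^{\,0}$.

Let $Y_i$ be the indicator of case $i$. For $i\ge2$, the probability of case $i$ given $f_i=f^{\,p}$ is $1/(s+1)=p$, so Lemma 5.2 applies. It gives $V\ge1-\varepsilon$. To bound $L$, use $y=1$ in case 1 and $y=0$ otherwise. Then
$$B_L\le\frac{s+s^2p}{s+s^2}+N\varepsilon=\frac1{1+\kappa}+N\varepsilon .$$
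Letting $\varepsilon\to0$ proves the first claim.

For the second, take $k$ clusters, each with $k$ targets sharing one outcome and paying as in §2. Let $\delta=1-1/k$. With probability $\theta=k^{-1/2}$, all clusters are dry. Otherwise exactly one, chosen uniformly, is wet. Testing the clusters in turn and exhausting the wet one gives
$$V\ge(1-\theta)\,\delta^{k-1}(1-\delta^k)\,k\ge(1-\theta)\,e^{-1}(1-e^{-1})\,k.$$
If all clusters are dry, $y=k$ gives $L\le k$. If cluster $j$ is wet, the other clairvoyants know that their clusters are dry, and cluster $j$ has clairvoyant probability at most $1/(\theta k)$ of being wet. Then $y=0$ gives $L\le1/\theta$. Thus $0<B_L\le2\sqrt k$, and the claim follows from $e^{-1}(1-e^{-1})>2/9$. □

### 5.3. The Best Bound from the Value Functions Alone

Both $B_W$ and $B_L$ are determined by the joint distribution of $(\phi_1,\dots,\phi_N)$. What is the best valid use of this information? For a finitely supported distribution $\mu$ of $N$-tuples of curves, let
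$$U(\mu)=\inf\ \mathbb E_\mu\Big[\max_iM_i+\sum_i(f_i(M_i)-M_i)\Big],$$
where each $M_i\ge0$ ranges over functions of $f_i$ alone.

**Proposition 5.3 (Optimality for Every Distribution of Curves).** *Let $N\ge2$. Any problem whose clairvoyant value functions have distribution $\mu$ satisfies $V\le U(\mu)$. Conversely, for every $\mu$ and $\varepsilon>0$, some problem with $V\ge U(\mu)-\varepsilon$ has clairvoyant value functions uniformly within $\varepsilon$ of curves with distribution $\mu$.*

Thus any bound that is valid for all problems, depends only on $\mu$, and is continuous under uniform perturbations of the curves is at least $U$.

*Proof.* The first claim is (4) with singleton classes. For the converse, index the atoms of $\mu$ by $\alpha$, and put $\pi_{ify}=\mu(f_i=f)\,\nu_f(y)$. Consider the linear program that maximizes $\sum_{\alpha,i,y}y\,x_{\alpha iy}$ over $x\ge0$ subject to
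$$\sum_{i,y}x_{\alpha iy}\le\mu_\alpha,\qquad\sum_{\alpha:\,f_i^\alpha=f}x_{\alpha iy}\le\pi_{ify}.$$
Its dual minimizes $\sum\mu_\alpha t_\alpha+\sum\pi_{ify}w_{ify}$ over $t,w\ge0$, subject to $t_\alpha+w_{if_i^\alpha y}\ge y$.

Given a dual solution, put $M_i(f)=\min\{t_\alpha:f_i^\alpha=f\}$. Then $t_\alpha\ge\max_iM_i(f_i^\alpha)$ and $w_{ify}\ge(y-M_i(f))^+$. The common optimal value of the two programs is therefore at least $U(\mu)$.

Take an optimal $x$. Draw atom $\alpha$ with label $(i,y)$ with probability $x_{\alpha iy}$, and leave the rest of the mass $\mu_\alpha$ unlabeled. Set $Y_i=y$ on the label $(i,y)$. On the rest of the event $\{f_i=f\}$, distribute $Y_i$ according to the slacks in the second constraint, which have exactly the required total mass. Then $Y_i$ has conditional distribution $\nu_{f_i}$ given $f_i$, and $\mathbb E\max_iY_i\ge U(\mu)$. Now apply Lemma 5.2. □

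## 6. A Tighter Bound for Dependent Bandits

### 6.1. The Pathwise Whittle Integral

We can do better by following each cluster along its sampled path. In this section, no cluster has a choice of action, except in §6.2.

Let $G_{ij}(\omega)$ be the clairvoyant Gittins index of cluster $i$ before its $j$th play. This is the least $M\ge0$ at which retiring is optimal, given $\omega_{-i}$ and the results of the first $j-1$ plays under $\omega_i$. Set $G_{ij}=0$ if there is no $j$th play. Put
$$m_{ij}=\min_{l\le j}G_{il},\qquad\tau_i(m)=\#\{j:m_{ij}>m\}.$$
Then $\tau_i(m)$ is an optimal retirement time for retirement value $m$, and $\phi_i'(m)=\mathbb E[\delta^{\tau_i(m)}\mid\omega_{-i}]$ for almost every $m$. Hence
$$B_S=B_W=\int_0^\infty\Big(1-\mathbb E\prod_i\mathbb E[\delta^{\tau_i(m)}\mid\omega_{-i}]\Big)dm. \tag{8}$$
Our bound removes the inner expectations:
$$B_P=\int_0^\infty\Big(1-\mathbb E\prod_i\delta^{\tau_i(m)}\Big)dm. \tag{9}$$
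It needs only the Gittins indices, which Brown and Smith's frontier algorithm already computes in each scenario.

Call a problem *monotone affiliated* if the following conditions hold.

- Each cluster is a fixed finite sequence of targets.
- Drilling a target reveals its real outcome $\omega_{ij}$ and pays a nondecreasing function of it.
- $P(\omega\vee\omega')P(\omega\wedge\omega')\ge P(\omega)P(\omega')$, where maxima and minima are taken target by target.

We use two standard consequences of the last condition (Fortuin et al. 1971, Holley 1974). Conditional on any set of coordinates, two nondecreasing functions have nonnegative covariance. Also, the conditional expectation of a nondecreasing function is nondecreasing in the conditioning coordinates.

**Theorem 6.1 (Pathwise Whittle Bound).** *Suppose no cluster has a choice of action.*

(i) *Under any dependence, $V\le B_P$ and $B_S\le NB_P$.*

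(ii) *In every monotone affiliated problem, $V\le B_P\le B_S$.*

(iii) *For each $N\ge2$ and $\varepsilon>0$, some monotone affiliated problem has $V>0$, $B_P\le(1+\varepsilon)V$, and $B_S\ge(N-\varepsilon)V$.*

*Proof.* (i) Use singleton classes and the prevailing charges $g_{ij}=(1-\delta)m_{ij}$. We repeat Weber's argument conditionally on $\omega_{-i}$.

Let $\phi^j$ be the cluster's value function before play $j$, and put $w_j=\phi^j(m_{ij})-m_{ij}\ge0$. Then $w_1=0$. Also, $\phi^{j+1}(m_{ij})-m_{ij}=w_{j+1}$, because either $m_{i,j+1}=m_{ij}$ or both sides vanish. If $r_{ij}$ is the reward of play $j$, the Bellman inequality gives
$$w_j\ge\mathbb E[r_{ij}-g_{ij}+\delta w_{j+1}\mid\omega_{-i},\text{ first }j-1\text{ plays}].$$
The $w_j$ are bounded, so telescoping shows that no stopping rule has positive net value. Thus $v_i=0$.

Exactly $\sum_i\tau_i(m)$ charges exceed $(1-\delta)m$. Integrating over levels gives
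$$\Gamma(g)\le\int_0^\infty\big(1-\delta^{\sum_i\tau_i(m)}\big)dm,$$
and (3) yields $V\le B_P$. Finally, (2) gives $B_S\le\sum_i\mathbb E\phi_i(0)$, and each term equals $\int_0^\infty(1-\mathbb E\delta^{\tau_i(m)})\,dm\le B_P$.

(ii) Fix $m\ge0$. The advantage of making play $j$ over retiring is
$$D_{ij}=\mathbb E\big[r_{ij}-(1-\delta)m+\delta D_{i,j+1}^+\ \big|\ \omega_{-i},\omega_{i1},\dots,\omega_{i,j-1}\big],$$
with $D_{ij}=0$ beyond the last target. By backward induction, $D_{ij}$ is nondecreasing in $\omega$. Since $G_{ij}>m$ exactly when $D_{ij}>0$, the time $\tau_i(m)$ is nondecreasing too.

Thus $z_i=\delta^{\tau_i(m)}$ and $\bar z_i=\mathbb E[z_i\mid\omega_{-i}]$ are nonnegative and nonincreasing. So is $Z_i=\prod_{l<i}\bar z_l\prod_{l>i}z_l$. The covariance inequality, conditional on $\omega_{-i}$, gives
$$\mathbb E[z_iZ_i]\ge\mathbb E\big[\bar z_i\,\mathbb E[Z_i\mid\omega_{-i}]\big]=\mathbb E[\bar z_iZ_i].$$
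Chaining these inequalities for $i=1,\dots,N$ gives $\mathbb E\prod_iz_i\ge\mathbb E\prod_i\bar z_i$. Now compare (8) and (9).

(iii) Each cluster begins with a target that pays zero and reveals $\beta_i\in\{0,1\}$. It continues with $T$ targets that have outcomes $\xi_{it}\in\{-1,1\}$ and pay $(1-\delta)\xi_{it}/\tanh\eta$, where $\eta>0$. Let $A$ be the event that all $\beta_i=1$. For $\theta\in(0,1)$, set
$$P(\beta,\xi)\propto\exp\Big(\eta\,\mathbf 1_A\sum_{i,t}(1+\xi_{it})\Big)\prod_i\theta^{\beta_i}(1-\theta)^{1-\beta_i}.$$
The exponent is a sum of products of nonnegative nondecreasing functions of distinct coordinates. It is therefore supermodular, and the problem is monotone affiliated.

Given $\beta$, the later rewards are independent with mean $(1-\delta)\mathbf 1_A$. Playing every cluster once and then exhausting one cluster gives
$$V\ge\delta^N(1-\delta^T)P(A).$$
All indices are at most 1. Outside $A$, a cluster has a positive index only if it is the only cluster with $\beta_i=0$, and only before its first play. Hence
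$$B_P\le P(A)+1-\delta .$$

When only $\beta_i$ is zero, $\Phi(0)\ge\phi_i(0)=\delta(1-\delta^T)P(A\mid\omega_{-i})$. As $\eta\to0$, this conditional probability tends to $\theta$, and $P(A)\to\theta^N$. Therefore
$$\liminf_{\eta\to0}B_S\ge N(1-\theta)\,\theta^N\,\delta(1-\delta^T).$$
Taking $\eta\to0$, $T\to\infty$, $\delta\to1$, and $\theta\to0$, in that order, proves the claim. □

### 6.2. Examples

The pathwise bound is exact in the example of §2. There, with $\gamma=(1+\delta)p_1/(1+\delta p_1)$,
$$B_P=\mathbb E\big[\gamma(1+\delta\omega_1)+\delta^{1+\omega_1}p_2\big]=\mathbb EH(\omega_1,\omega_2)\le V.$$

The fixed drilling order in Theorem 6.1(ii) cannot be dropped. Let $\delta=1/2$. Cluster 1 has targets $A,B,C$, which may be drilled in any order, and cluster 2 has target $D$. The outcomes $\omega_A$ and $\omega_D$ are fair bits with correlation $\rho\in(0,1)$. Given both, the common bit $\omega_B=\omega_C$ equals 1 with probability $(1+\omega_A)/2$. This distribution is affiliated. The four targets pay $2$, $0$, $2\omega_C-1$, and $\varepsilon\omega_D$, respectively.

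For small $M>0$ and either value of $\omega_D$, the optimal policy for cluster 1 drills $A$ first. If $\omega_A=1$, it then drills $C$. Otherwise it drills $B$, followed by $C$ if $\omega_B=1$. Its duration $\tau$ satisfies $\mathbb E[\delta^\tau\mid\omega_A,\omega_D]=(3+\omega_A)/16$.

For small $\varepsilon>0$, the derivative $\phi_1'$ is constant on the interval where $\phi_2'<1$. The Whittle integral is then
$$\phi_1(0)+\varepsilon\,\mathbb E[\delta^\tau\mid\omega_D]\,\mathbb E[\omega_D\mid\omega_A].$$
Following the same policy and then drilling $D$ earns $\mathbb E\phi_1(0)+\varepsilon\mathbb E[\delta^\tau\omega_D]$ in the true problem. Subtracting gives
$$V-B_W\ge\varepsilon\rho(1-\rho^2)/64>0 .$$
Thus, when the drilling order is free, (1) can fail even under positive dependence.

## 7. Conclusions

Clairvoyant value functions give valid bounds under arbitrary dependence if they are combined as in Proposition 4.1. Combining them as though the clusters were independent can understate the optimal value, and Theorem 5.1 quantifies the worst case. In monotone affiliated problems the original bound is valid, and the pathwise integral improves it by a factor that can approach $N$.

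Three questions remain open.

- What are the exact constants for $B_S$ and $B_W$ within the interval given by Theorem 5.1?
- What is the best leading constant in terms of the cluster size $k$?
- Can optimized charges certify the gaps reported for the North Sea example?
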